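# On Two Theorems of Atchadé and Perron for Metropolis-Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of two theorems of Atchadé and Perron (2007) on Metropolis-Hastings chains whose proposals have densities with respect to the target. The first states that an ergodic chain whose accepted moves define a compact operator on $L^2$ is geometrically ergodic exactly when its rejection probability has essential supremum less than one. We derive it by a direct estimate in total variation, with no spectral theory and no small sets. The second compares the spectrum of the independence sampler, on functions of mean zero, with the essential range of its rejection probability. We derive it from one identity, which expresses the sampler through nested orthogonal projections. The identity shows that the two sets always agree, except possibly at the point $0$.

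*Key words:* Geometric ergodicity, Metropolis-Hastings algorithm, independence sampler, spectrum.

*MSC Numbers:* 60J05, 60J22, 65C05, 65C40

## 1 Introduction

A Metropolis-Hastings (MH) chain samples from a distribution $\pi$ by proposing moves and rejecting some of them. Its transition operator is therefore a sum $M_r+U$, where $M_r$ multiplies by the rejection probability $r$ and the integral operator $U$ accounts for the accepted moves. It is natural to ask how much of the behavior of the chain can be read from $r$ alone. Atchadé and Perron (2007) gave two answers, for proposals that have densities with respect to $\pi$. We reprove both, on an arbitrary probability space.

Their first theorem says that, if the chain is ergodic and $U$ is compact, geometric ergodicity is equivalent to $\operatorname{ess\,sup} r<1$. The original proof rests on four outside results:

- Weyl's theorem on the essential spectrum;
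- the absence of eigenvalues of modulus one (Chan and Geyer (1994));
- the equivalence of geometric ergodicity and a spectral gap (Roberts and Rosenthal (1997), Roberts and Tweedie (2001));
- the necessity of the condition on $r$ (Roberts and Tweedie (1996)).

The proof below needs none of them.

Their second theorem concerns the Independent Metropolis-Hastings (IMH) algorithm, whose eigenvalues on a finite space were found by Liu (1996). It says that the spectrum on functions of mean zero lies in the essential range of $r$, with equality if all level sets of $r$ are null. The original proof applies Weyl's theorem, and then excludes further eigenvalues by partitioning the state space and analyzing a triangular system of integral equations. In related work, Gåsemyr (2006) determined the spectrum in the continuous case, and Yang and Liu (2023) extended the theorem to a multiple-try sampler. Smith and Tierney (1996) computed the $n$-step transition probabilities; see also Wang (2022). We replace the whole argument by the identity (2.9), which also decides exactly when equality holds.

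Each proof has one main step. For the first theorem, we take the absolute value of the kernel $P^n-\pi$. The resulting operators are submultiplicative and tend to zero strongly, and compactness makes them tend to zero in norm. This use of compactness is classical in ergodic theory (Yosida and Kakutani (1941)). The converse combines a moment argument familiar from the theory of reversible chains (see Roberts and Rosenthal (1997)) with the easy half of Cheeger's inequality (Lawler and Sokal (1988)). For the second theorem, we slice the kernel along level sets and observe that each slice is a multiple of an orthogonal projection. Level sets were used by Rudolf and Ullrich (2013) to prove positivity of Metropolis operators. Nested averaging operators appear as spectral projections in the work of Bendikov et al. (2014) on ultrametric spaces.

## 2 Geometric Ergodicity and Spectrum of the Metropolis-Hastings Chain

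Let $(\mathcal S,\mathcal F,\pi)$ be a probability space and let $Q(x,dy)=\omega(x,y)\pi(dy)$ be a transition kernel, with $\omega$ jointly measurable. The MH kernel with proposal $Q$ is

$$P(x,dy)=r(x)\delta_x(dy)+u(x,y)\pi(dy), \tag{2.1}$$

where

$$u(x,y)=\min\{\omega(x,y),\omega(y,x)\},\qquad r(x)=1-\int u(x,y)\pi(dy).$$

Since $u$ is symmetric, $\pi$ is invariant and $P$ acts on $L^2(\pi)$ as a self-adjoint contraction $K=M_r+U$. Here $M_rf=rf$ and $Uf(x)=\int u(x,y)f(y)\pi(dy)$. We write $K_0$ for the restriction of $K$ to the space $L^2_0(\pi)$ of functions of mean zero, and $\Pi$ for the kernel $\Pi(x,\cdot)=\pi$. Norms and inner products are those of $L^2(\pi)$. If two nonnegative kernels satisfy $L\le L'$, then $|Lf|\le L'|f|$, so their operator norms satisfy $\|L\|\le\|L'\|$.

Put

$$d_n(x)=\sup_{A\in\mathcal F}|P^n(x,A)-\pi(A)|.$$

The chain is *ergodic* if $d_n\to0$ almost everywhere. It is *geometrically ergodic* if there are $\rho\in(0,1)$ and a measurable, almost everywhere finite $V:\mathcal S\to[1,\infty]$ such that

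$$d_n(x)\le V(x)\rho^n\quad\text{for all } n \text{ and almost all } x. \tag{2.2}$$

**Theorem 2.1** (Atchadé and Perron (2007)). *Let $P$ be ergodic and let $U$ be compact. Then $P$ is geometrically ergodic if and only if $\beta:=\operatorname{ess\,sup} r<1$.*

*Proof. Sufficiency.* Let $\beta<1$. By (2.1) and induction, for $n\ge1$,

$$P^n(x,dy)-\pi(dy)=r(x)^n\delta_x(dy)+q_n(x,y)\pi(dy)$$

with $q_n\ge-1$ jointly measurable. Define

$$D_n(x,dy)=r(x)^n\delta_x(dy)+|q_n(x,y)|\pi(dy).$$

The triangle inequality gives

$$D_n\le P^n+\Pi,\qquad 2d_n\le D_n1\le 2d_n+2r^n. \tag{2.3}$$

Moreover $P^{n+m}-\Pi=(P^n-\Pi)(P^m-\Pi)$, so for each $x$ and almost every $y$,

$$q_{n+m}(x,y)=r(x)^nq_m(x,y)+q_n(x,y)r(y)^m+\int q_n(x,z)q_m(z,y)\pi(dz).$$

Taking absolute values, we get

$$D_{n+m}\le D_nD_m. \tag{2.4}$$

By (2.3) and ergodicity, $D_n1\to0$ boundedly almost everywhere. Hence $\|D_nf\|\to0$ for bounded $f$, and then for all $f\in L^2(\pi)$ because $\|D_n\|\le2$. A bounded sequence of operators that converges pointwise converges uniformly on compact sets. As $U+\Pi$ is compact, it follows that $\|D_n(U+\Pi)\|\to0$. Now $D_{n+1}\le D_nD_1\le D_n(M_r+U+\Pi)$, and so

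$$\|D_{n+1}\|\le\beta\|D_n\|+o(1).$$

Thus $\|D_n\|\to0$, and (2.4) improves this to $\|D_n\|\le C\theta^n$ for some $C<\infty$ and $\theta\in(0,1)$. For $\rho\in(\theta,1)$, the function $V=1+\sum_{n\ge1}\rho^{-n}D_n1$ belongs to $L^2(\pi)$. By (2.3), it satisfies (2.2).

*Necessity.* Assume (2.2). Let $B$ be a set with $0<\pi(B)<1$ on which $V$ is bounded, and let $f$ be $1_B-\pi(B)$ scaled to have norm one. Then

$$\langle K^nf,f\rangle=\frac{\int_B\{P^n(x,B)-\pi(B)\}\pi(dx)}{\pi(B)\pi(B^c)}=O(\rho^n).$$

Since $\langle K^nf,f\rangle^2\le\|K^nf\|^2=\langle K^{2n}f,f\rangle$, we have $\langle Kf,f\rangle^n\le\langle K^nf,f\rangle$ for $n=2,4,8,\dots$. Therefore $\langle Kf,f\rangle\le\rho$, which is the first inequality in

$$(1-\rho)\pi(B)\pi(B^c)\le\int_BP(x,B^c)\pi(dx)\le\int_B(1-r)\,d\pi. \tag{2.5}$$

The second follows from (2.1). Using $B\cap\{V\le N\}$ and letting $N\to\infty$ extends (2.5) to every $B\in\mathcal F$.

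Suppose that $\beta=1$. For each $\epsilon>0$ the set $B=\{r>1-\epsilon\}$ has positive measure, so (2.5) gives $(1-\rho)\pi\{r\le1-\epsilon\}\le\epsilon$. Hence $r=1$ almost everywhere. Choose $x$ with $r(x)=1$ and $d_n(x)\to0$. Then $P^n(x,\cdot)=\delta_x$ for all $n$, so $\pi=\delta_x$. But this gives $1-r(x)=\omega(x,x)=Q(x,\mathcal S)=1$, a contradiction. $\square$

**Remark 2.1.**

1. When $\beta<1$, the proof also gives a spectral gap, since $\|K_0\|^n=\|K_0^n\|\le\|D_n\|\to0$.

2. The proof of necessity does not use compactness. For sufficiency, compactness cannot simply be dropped, as the results of Mengersen and Tweedie (1996) on heavy tails show. For example, take a standard Cauchy target and proposals uniform on $[x-1,x+1]$. This chain is ergodic and has $r\le2/3$, but the first inequality in (2.5) fails for $B=[n,\infty)$ with $n$ large.

We turn to the IMH algorithm. Here $\omega(x,y)=\omega(y)$ with $\int\omega\,d\pi=1$, and $u(x,y)=\min\{\omega(x),\omega(y)\}$. Neither ergodicity nor any bound on $\omega$ is assumed. We write $\sigma(K_0)$ for the spectrum of $K_0$, and

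$$\operatorname{ess\text{-}ran}(r)=\{\lambda\in\mathbb R:\ \pi\{|r-\lambda|<\epsilon\}>0\text{ for all }\epsilon>0\}.$$

An *atom* is a set of positive measure that cannot be split into two sets of positive measure. The next statement contains Theorem 2.2 of Atchadé and Perron (2007).

**Theorem 2.2.** *For the IMH algorithm, $\sigma(K_0)=\operatorname{ess\text{-}ran}(r)$, unless $\{r<\epsilon\}$ is an atom for some $\epsilon>0$. In that case $\sigma(K_0)=\operatorname{ess\text{-}ran}(r)\setminus\{0\}$. In particular, $\sigma(K_0)\subseteq\operatorname{ess\text{-}ran}(r)$ always holds, with equality whenever $\pi\{r=0\}=0$.*

*Proof.* For $s\in\mathbb R$, let $H_s$ be the space of functions in $L^2_0(\pi)$ that vanish almost everywhere outside $\{r<s\}$. These closed subspaces increase with $s$, from $\{0\}$ for $s\le0$ to $L^2_0(\pi)$ for $s>1$. Let $E_s$ be the orthogonal projection onto $H_s$. If $A=\{r<s\}$ has positive measure, then $E_s$ restricts a function to $A$ and subtracts its mean there:

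$$E_sf(x)=\frac{1_A(x)}{\pi(A)}\int_A\{f(x)-f(y)\}\pi(dy). \tag{2.6}$$

*The identity.* Put $m(t)=\pi\{\omega>t\}$, $b=\operatorname{ess\,sup}\omega\in(0,\infty]$ and

$$\varphi(t)=\int(\omega-t)^+d\pi=\int_t^\infty m(v)\,dv.$$

Then $r=\varphi(\omega)$. The function $\varphi$ decreases strictly from $1$ to $0$ on $(0,b)$ and vanishes afterwards. Consequently

$$\{\omega>t\}=\{r<\varphi(t)\},\qquad 0<t<b. \tag{2.7}$$

These sets have positive measure, so $0\in\operatorname{ess\text{-}ran}(r)$.

Now insert $u(x,y)=\int_0^\infty1_{\{\omega(x)>t\}}1_{\{\omega(y)>t\}}\,dt$ into the definition of $K$. For $f,g\in L^2(\pi)$, (2.6) and (2.7) give

$$\begin{aligned}
\langle(I-K)f,g\rangle&=\iint u(x,y)\{f(x)-f(y)\}g(x)\,\pi(dy)\pi(dx)\\
&=\int_0^b\langle E_{\varphi(t)}f,g\rangle\,m(t)\,dt .
\end{aligned}\tag{2.8}$$

Fubini's theorem applies because the double integral of absolute values is at most $2\|f\|\|g\|$. The substitution $s=\varphi(t)$, $ds=-m(t)\,dt$, turns (2.8) into

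$$I-K=\int_0^1E_s\,ds. \tag{2.9}$$

Integrals of operators are understood in this weak sense.

*The spectrum.* We now work on $L^2_0(\pi)$. For any real $\lambda$, (2.9) can be rewritten as

$$K_0-\lambda I=\int_\lambda^\infty(I-E_s)\,ds-\int_{-\infty}^\lambda E_s\,ds. \tag{2.10}$$

We claim that

$$\lambda\notin\sigma(K_0)\iff H_{\lambda-\epsilon}=H_{\lambda+\epsilon}\ \text{ for some }\epsilon>0. \tag{2.11}$$

Suppose the two spaces are equal. Since the projections are nested, multiplying (2.10) by the reflection $I-2E_\lambda$ only changes the sign of the second integral:

$$(I-2E_\lambda)(K_0-\lambda I)=\int_\lambda^\infty(I-E_s)\,ds+\int_{-\infty}^\lambda E_s\,ds\ \ge\ \epsilon(I-E_\lambda)+\epsilon E_\lambda=\epsilon I.$$

This self-adjoint operator is invertible, and hence so is $K_0-\lambda I$. Suppose instead that the spaces differ for every $\epsilon$. Take a unit vector $f\in H_{\lambda+\epsilon}$ orthogonal to $H_{\lambda-\epsilon}$. When (2.10) is applied to $f$, both integrands vanish for $|s-\lambda|\ge\epsilon$, so $\|(K_0-\lambda I)f\|\le2\epsilon$. As $\epsilon$ is arbitrary, $\lambda\in\sigma(K_0)$. This proves (2.11).

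If $\lambda\notin\operatorname{ess\text{-}ran}(r)$, the sets $\{r<\lambda-\epsilon\}$ and $\{r<\lambda+\epsilon\}$ differ by a null set for small $\epsilon$. Thus $\lambda\notin\sigma(K_0)$.

Finally, let $\lambda\in\operatorname{ess\text{-}ran}(r)$ and put $A_\epsilon=\{r<\lambda+\epsilon\}$. There are two cases.

- Each $A_\epsilon$ splits into two sets $B,C$ of positive measure. Then $1_B/\pi(B)-1_C/\pi(C)$ lies in $H_{\lambda+\epsilon}$. It is nonzero throughout $\{|r-\lambda|<\epsilon\}$, so it does not lie in $H_{\lambda-\epsilon}$. Thus $\lambda\in\sigma(K_0)$.

- Some $A_\epsilon$ is an atom. Then $H_{\lambda+\epsilon}=\{0\}$, so $\lambda\notin\sigma(K_0)$. Also, $r$ is almost everywhere constant on $A_\epsilon$. Since both $0$ and $\lambda$ belong to $\operatorname{ess\text{-}ran}(r)$, this constant equals both. Thus $\lambda=0$ and $\pi\{r=0\}>0$. $\square$

**Remark 2.2.**

1. Since $r=\varphi(\omega)$, we have $\operatorname{ess\,sup}r=\varphi(\operatorname{ess\,inf}\omega)=1-\operatorname{ess\,inf}\omega$. Theorem 2.2 therefore recovers the known fact that the IMH chain has a spectral gap if and only if $\operatorname{ess\,inf}\omega>0$ (Mengersen and Tweedie (1996), Atchadé and Perron (2007)).

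2. Identity (2.9) says that $(E_s)$ is the spectral resolution of $K_0$. It is the operator counterpart of Liu's (1996) eigenvectors and of the $n$-step formula of Smith and Tierney (1996), though neither is needed to derive it.

## References

Atchadé, Y. F., Perron, F., 2007. On the geometric ergodicity of Metropolis-Hastings algorithms. Statistics 41 (1), 77–84.

Bendikov, A., Grigor'yan, A., Pittet, C., Woess, W., 2014. Isotropic Markov semigroups on ultra-metric spaces. Russian Math. Surveys 69 (4), 589–680.

Chan, K. S., Geyer, C. J., 1994. Discussion of "Markov chains for exploring posterior distributions". Ann. Statist. 22 (4), 1747–1758.

Gåsemyr, J., 2006. The spectrum of the independent Metropolis-Hastings algorithm. J. Theoret. Probab. 19, 152–165.

Lawler, G. F., Sokal, A. D., 1988. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. Trans. Amer. Math. Soc. 309, 557–580.

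Liu, J. S., 1996. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. Statistics and Computing 6, 113–119.

Mengersen, K. L., Tweedie, R. L., 1996. Rates of convergence of the Hastings and Metropolis algorithms. Ann. Statist. 24 (1), 101–121.

Roberts, G. O., Rosenthal, J. S., 1997. Geometric ergodicity and hybrid Markov chains. Electron. Comm. Probab. 2, 13–25.

Roberts, G. O., Tweedie, R. L., 1996. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. Biometrika 83 (1), 95–110.

Roberts, G. O., Tweedie, R. L., 2001. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. J. Appl. Probab. 38A, 37–41.

Rudolf, D., Ullrich, M., 2013. Positivity of hit-and-run and related algorithms. Electron. Commun. Probab. 18, no. 49, 1–8.

Smith, R. L., Tierney, L., 1996. Exact transition probabilities for the independence Metropolis sampler. Technical report.

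Wang, G., 2022. Exact convergence analysis of the independent Metropolis-Hastings algorithms. Bernoulli 28 (3), 2012–2033.

Yang, X., Liu, J. S., 2023. Convergence rate of multiple-try Metropolis independent sampler. Statistics and Computing 33; arXiv:2111.15084.

Yosida, K., Kakutani, S., 1941. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. Ann. of Math. 42, 188–228.
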